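# A Short Proof of the Error Propagation Bound for Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the $L_p$ error propagation theorem of Perolat, Scherrer, Piot and Pietquin (2015) for Approximate Generalized Policy Iteration in zero-sum Stochastic Games. Earlier proofs derive coupled relations between three sequences, unroll them, and recombine the resulting sums. We use one potential instead. It satisfies three one-step inequalities, and the bound follows by telescoping. We obtain the full theorem, with the same constants, the same concentrability coefficients and both forms of the initial term. The number of evaluation steps enters none of the estimates, so it may be infinite or vary along the run. As an application, we recover the guarantee for the batch algorithm AGPI-Q.

## 1. Introduction

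Stochastic Games (SGs) (Shapley, 1953) model sequential decisions taken against an opponent, and contain Markov Decision Processes (MDPs) as the one-player case. In a large game, neither the greedy step nor the evaluation step of Dynamic Programming can be performed exactly. One then needs to know how much these errors cost the final strategy.

Perolat et al. (2015, Theorem 1) answered this question in weighted $L_p$-norm for Approximate Generalized Policy Iteration (AGPI). This scheme applies $m$ evaluation steps per iteration, and includes Value Iteration ($m=1$) and Policy Iteration ($m=\infty$).

We give a simpler proof of their theorem. The loss of a strategy is classically bounded by the distance from a value estimate to the optimal value, plus an accumulated Bellman residual. Our observation is that *an evaluation step never increases this bound*: whatever the step adds to the distance is removed from the accumulated residual. The two parts therefore need not be followed separately.

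### 1.1. Error propagation techniques for MDPs

Munos (2003; 2007) obtained $L_p$ bounds for Policy and Value Iteration, and Farahmand et al. (2010) refined them. For general $m$, max-norm analyses are due to Thiery & Scherrer (2010) and Canbolat & Rothblum (2013); see also Bertsekas (2022, Sec. 2.5), and Scherrer (2013) for $\lambda$ Policy Iteration.

The closest work to ours is Scherrer et al. (2012), who proved the MDP case of the theorem. Following Thiery & Scherrer, they track a residual $b_k$, a distance $d_k$ and a shift $s_k$. The same decomposition is used for non-stationary policies by Lesner & Scherrer (2013) and for regularized MDPs by Geist et al. (2019).

From this line of work we take the distance, the residual, the form of the pointwise bound, and the Jensen–Hölder passage to $L_p$-norms. The maximal transition operator of Sec. 2.2 is the two-player version of an operator used by de Farias & Van Roy (2003) in approximate linear programming.

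### 1.2. Error propagation techniques for Stochastic Games

Generalized Policy Iteration for games goes back to Van Der Wal (1978), and Patek (1997) analysed approximate Policy Iteration in max-norm. In a game the evaluation operator is not affine. Perolat et al. (2015) deal with this by introducing four families of counter-strategies, with which they establish the three relations. They then unroll these as in the MDP case. Pérolat et al. (2016) give guarantees for non-stationary strategies.

Every earlier proof of the $L_p$ bound for general $m$ that we know of goes through the three sequences. Our contribution is the potential argument of Sec. 3.2, which replaces both the relations and their unrolling.

## 2. Framework

### 2.1. Two-Player Zero-Sum Discounted Stochastic Games

The game has a finite state space $S$, finite action sets $A^1(s)$ and $A^2(s)$, transition probabilities $P(s'|s,a^1,a^2)$, a reward $r(s,a^1,a^2)$ and a discount factor $\gamma\in(0,1)$. Stationary randomized strategies are written $\mu$ for the maximizer and $\nu$ for the minimizer. Averaging over the actions they draw gives a stochastic matrix $\mathcal P_{\mu,\nu}$ and a reward vector $r_{\mu,\nu}$.

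Inequalities, absolute values and extrema of functions on $S$ are taken state by state. For a distribution $\sigma$, we write $\|f\|_{p,\sigma}=(\sum_s\sigma(s)|f(s)|^p)^{1/p}$. For $p=\infty$, this means the maximum of $|f|$ on the support of $\sigma$.

### 2.2. Bellman Operators

The Bellman operators are

$$\mathcal T_{\mu,\nu}v=r_{\mu,\nu}+\gamma\mathcal P_{\mu,\nu}v,\qquad \mathcal T_\mu v=\min_\nu\mathcal T_{\mu,\nu}v,\qquad \mathcal Tv=\max_\mu\mathcal T_\mu v.$$

We also use the maximal transition operator and the tails of its series:

$$\mathcal Hf=\gamma\max_{\mu,\nu}\mathcal P_{\mu,\nu}f,\qquad \mathcal R_jf=\sum_{i=j}^\infty\mathcal H^if\quad(j\ge0).\tag{1}$$

For a given $f$, one pair $(\mu,\nu)$ attains the maximum at all states: pick a best pair of actions in each state. The operator $\mathcal H$ is $\gamma$-Lipschitz in max-norm and $\mathcal H0=0$, so $\mathcal R_j$ is well defined and continuous. By definition,

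$$\mathcal R_j=\mathcal H^j+\mathcal R_{j+1},\qquad \mathcal R_j\mathcal H=\mathcal R_{j+1}.\tag{2}$$

As a maximum of monotone linear maps, $\mathcal H$ is monotone and subadditive. Both properties pass to compositions and sums. Hence *an inequality $f\le g_1+\dots+g_n$ remains true when $\mathcal H^j$, or $\mathcal R_j$, is applied to each of its terms*, whatever their signs. We use this rule and (2) throughout.

Finally, $\mathcal T_{\mu,\nu}u\le\mathcal T_{\mu,\nu}v+\mathcal H(u-v)$ for all $\mu$ and $\nu$. Minimizing over $\nu$, then maximizing over $\mu$, gives

$$\mathcal T_\mu u-\mathcal T_\mu v\le\mathcal H(u-v),\qquad \mathcal Tu-\mathcal Tv\le\mathcal H(u-v).\tag{3}$$

### 2.3. Minimax Equilibrium

By (3), $\mathcal T_\mu$ and $\mathcal T$ are $\gamma$-contractions in max-norm. Their fixed points are, respectively, the value $v_\mu$ of $\mu$ against a best response and the minimax value $v_*\ge v_\mu$ (Shapley, 1953). We set $\mathcal T_\mu^\infty v=\lim_n\mathcal T_\mu^nv=v_\mu$, and we fix a strategy $\mu_*$ with $\mathcal T_{\mu_*}v_*=\mathcal Tv_*=v_*$.

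## 3. Stochastic Games and Approximate Generalized Policy Iteration

### 3.1. Approximate Generalized Policy Iteration

Let $m\in\{1,2,\dots,\infty\}$. Starting from any $v_0$, AGPI produces strategies $\mu_k$ and values $v_k$, for $k\ge1$, through a **greedy step** with error $\epsilon'_k$ and an **evaluation step** with error $\epsilon_k$:

$$\mathcal Tv_{k-1}\le\mathcal T_{\mu_k}v_{k-1}+\epsilon'_k,\qquad v_k=\mathcal T_{\mu_k}^mv_{k-1}+\epsilon_k.\tag{4}$$

The errors are functions on $S$, and necessarily $\epsilon'_k\ge0$. We bound the loss $l_k$ in terms of the errors and of either the initial distance $d_0$ or the initial residual $b_0$, where

$$l_k=v_*-v_{\mu_k}\ge0,\qquad d_0=v_*-v_0,\qquad b_0=v_0-\mathcal T_{\mu_1}v_0.$$

### 3.2. Error Propagation

For a value $v$, a strategy $\mu$ and an integer $j\ge0$, define the potential

$$\Phi_j(v,\mu)=\mathcal H^j(v_*-v)+\mathcal R_j(v-\mathcal T_\mu v).$$

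The index $j$ will count the greedy steps still to come. Note that

$$\Phi_j(v_*,\mu_*)=0,\qquad \Phi_0(v_\mu,\mu)=v_*-v_\mu.$$

**Lemma 1.** *For all functions $v,\epsilon,\epsilon'$, all strategies $\mu,\mu'$ and all $j\ge0$:*

$$\begin{aligned}
&\text{(a)}&\Phi_j(\mathcal T_\mu v,\mu)&\le\Phi_j(v,\mu),\\
&\text{(b)}&\Phi_j(\mathcal T_\mu v,\mu)&\le\Phi_{j+1}(v,\mu')+\mathcal R_j\epsilon'\qquad\text{if }\ \mathcal Tv\le\mathcal T_\mu v+\epsilon',\\
&\text{(c)}&\Phi_j(v+\epsilon,\mu)&\le\Phi_j(v,\mu)+2\mathcal R_j|\epsilon|.
\end{aligned}$$

*Proof.* Write $d=v_*-v$ and $b=v-\mathcal T_\mu v$. Then $v_*-\mathcal T_\mu v=d+b$, and $\mathcal T_\mu v-\mathcal T_\mu^2v\le\mathcal Hb$ by (3). Therefore

$$\Phi_j(\mathcal T_\mu v,\mu)\le\mathcal H^j(d+b)+\mathcal R_{j+1}b.\tag{5}$$

**For (a),** the right side of (5) is at most $\mathcal H^jd+\mathcal H^jb+\mathcal R_{j+1}b=\Phi_j(v,\mu)$.

**For (b),** the hypothesis, together with (3) and $\mathcal T_{\mu'}v\le\mathcal Tv$, gives

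$$d+b\le\mathcal Tv_*-\mathcal Tv+\epsilon'\le\mathcal Hd+\epsilon',\qquad b\le(v-\mathcal T_{\mu'}v)+\epsilon'.\tag{6}$$

So the right side of (5) is at most $\Phi_{j+1}(v,\mu')+\mathcal H^j\epsilon'+\mathcal R_{j+1}\epsilon'$, which is the claimed bound.

**For (c),** replace $v$ by $v+\epsilon$. This raises $d$ by at most $|\epsilon|$ and, by (3), raises $b$ by at most $|\epsilon|+\mathcal H|\epsilon|$. The potential thus rises by at most $\mathcal H^j|\epsilon|+\mathcal R_j|\epsilon|+\mathcal R_{j+1}|\epsilon|=2\mathcal R_j|\epsilon|$. ∎

Adding these inequalities along the run bounds the loss at every state.

**Lemma 2.** *For $k\ge1$, and for both $h=d_0$ and $h=b_0$,*

$$l_k\le2\sum_{i=1}^{k-1}\mathcal R_i|\epsilon_{k-i}|+\sum_{i=0}^{k-1}\mathcal R_i\epsilon'_{k-i}+2\mathcal R_k|h|.\tag{7}$$

*Proof.* For $1\le t\le k$, let $F_t=\Phi_{k-t}(\mathcal T_{\mu_t}v_{t-1},\mu_t)$. By (a), and by continuity when $n=\infty$,

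$$\Phi_{k-t}(\mathcal T_{\mu_t}^nv_{t-1},\mu_t)\le F_t\qquad(1\le n\le\infty).\tag{8}$$

Taking $t=k$ and $n=\infty$ gives $l_k\le F_k$. For $t<k$, we apply (b), then (c) and (8) with $n=m$:

$$F_{t+1}\le\Phi_{k-t}(v_t,\mu_t)+\mathcal R_{k-t-1}\epsilon'_{t+1}\le F_t+2\mathcal R_{k-t}|\epsilon_t|+\mathcal R_{k-t-1}\epsilon'_{t+1}.$$

Summing over $t$ proves (7), once we check that $F_1\le2\mathcal R_k|h|+\mathcal R_{k-1}\epsilon'_1$.

**For $h=d_0$,** (b) gives $F_1\le\Phi_k(v_0,\mu_*)+\mathcal R_{k-1}\epsilon'_1$. By (c) with $v=v_*$ and $\epsilon=-d_0$, we have $\Phi_k(v_0,\mu_*)\le2\mathcal R_k|d_0|$.

**For $h=b_0$,** let $f=d_0+b_0$. By (6),

$$f\le\mathcal H(f-b_0)+\epsilon'_1\le\mathcal Hf+\mathcal H|b_0|+\epsilon'_1.$$

Apply $\mathcal R_{k-1}$ and cancel $\mathcal R_kf$ on both sides to get $\mathcal H^{k-1}f\le\mathcal R_k|b_0|+\mathcal R_{k-1}\epsilon'_1$. This suffices, since $F_1\le\mathcal H^{k-1}f+\mathcal R_k|b_0|$ by (5). ∎

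It remains to take norms. Given distributions $\rho$ and $\sigma$ on $S$, the concentrability coefficients are

$$c_q(j)=\sup_{\mu^1,\nu^1,\dots,\mu^j,\nu^j}\left\|\frac{d(\rho\mathcal P_{\mu^1,\nu^1}\cdots\mathcal P_{\mu^j,\nu^j})}{d\sigma}\right\|_{q,\sigma},\qquad \mathcal C_q^{l,n,0}=\frac{(1-\gamma)^2}{\gamma^l-\gamma^n}\sum_{i=l}^{n-1}\sum_{j=i}^\infty\gamma^jc_q(j).$$

As usual, $c_q(j)=\infty$ if one of these densities does not exist, and a term with an infinite coefficient is read as $+\infty$.

**Theorem 1** (Perolat et al., 2015)**.** *Fix distributions $\rho,\sigma$ on $S$, an exponent $p\in[1,\infty)$, and $q,q'\in[1,\infty]$ with $\frac1q+\frac1{q'}=1$. For every $k\ge1$, any run of (4) satisfies*

$$\begin{aligned}
\|l_k\|_{p,\rho}\le{}&\frac{2(\gamma-\gamma^k)(\mathcal C_q^{1,k,0})^{1/p}}{(1-\gamma)^2}\sup_{1\le j\le k-1}\|\epsilon_j\|_{pq',\sigma}\\
&+\frac{(1-\gamma^k)(\mathcal C_q^{0,k,0})^{1/p}}{(1-\gamma)^2}\sup_{1\le j\le k}\|\epsilon'_j\|_{pq',\sigma}\\
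&+\frac{2\gamma^k}{1-\gamma}(\mathcal C_q^{k,k+1,0})^{1/p}\min\big(\|d_0\|_{pq',\sigma},\|b_0\|_{pq',\sigma}\big),
\end{aligned}$$

*where the first term is absent if $k=1$.*

*Proof.* Let $f\ge0$. The maximum in (1) is attained, so $\mathcal H^jf=\gamma^j\mathcal Pf$ for some product $\mathcal P$ of $j$ matrices $\mathcal P_{\mu,\nu}$, which depends on $f$. The inequalities of Jensen and Hölder give

$$\|\mathcal Pf\|_{p,\rho}^p\le\sum_s(\rho\mathcal P)(s)f(s)^p\le c_q(j)\,\|f^p\|_{q',\sigma}.$$

Hence

$$\|\mathcal H^jf\|_{p,\rho}\le\gamma^jc_q(j)^{1/p}\|f\|_{pq',\sigma}.\tag{9}$$

Now let $f_l,\dots,f_{n-1}\ge0$ satisfy $\|f_i\|_{pq',\sigma}\le E$. The weights $\gamma^j$, over $l\le i<n$ and $j\ge i$, sum to $(\gamma^l-\gamma^n)/(1-\gamma)^2$, and $\mathcal C_q^{l,n,0}$ is the average of $c_q(j)$ under these weights. The triangle inequality, (9) and the concavity of $x\mapsto x^{1/p}$ therefore give

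$$\Big\|\sum_{i=l}^{n-1}\mathcal R_if_i\Big\|_{p,\rho}\le E\sum_{i=l}^{n-1}\sum_{j=i}^\infty\gamma^jc_q(j)^{1/p}\le\frac{\gamma^l-\gamma^n}{(1-\gamma)^2}(\mathcal C_q^{l,n,0})^{1/p}E.\tag{10}$$

Since $l_k\ge0$, we may take norms in (7). Choose the $h$ of smaller norm, and apply (10) to the three terms with $(l,n)=(1,k)$, $(0,k)$ and $(k,k+1)$. ∎

**Remark 1.** The parameter $m$ is used only through (8), which holds for every $n\geq1$. The theorem therefore remains true when each iteration has its own $m_t\in\{1,\dots,\infty\}$, even one chosen adaptively.

**Remark 2.** In the earlier proofs, the relations for $b_k$, $d_k$ and $s_k$ all depend on $m$. That dependence disappears only after they have been unrolled and the sums reindexed and merged. Here the cancellation takes place in a single step, namely (a). No shift $s_k$ is needed, because passing to $v_{\mu_k}$ is just further evaluation. No counter-strategies are needed, because of (3).

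**Remark 3.** Suppose $\|\epsilon_t\|_\infty\le\epsilon$ and $\|\epsilon'_t\|_\infty\le\epsilon'$ for all $t$. Since $\|\mathcal R_jf\|_\infty\le\gamma^j\|f\|_\infty/(1-\gamma)$, inequality (7) also gives the max-norm guarantee

$$\limsup_{k\to\infty}\|l_k\|_\infty\le\frac{2\gamma\epsilon+\epsilon'}{(1-\gamma)^2}.$$

## 4. Application

### 4.1. Algorithm

The algorithm AGPI-Q of Perolat et al. (2015) works with functions $Q$ of triples $(s,a^1,a^2)$. Its operators are built from $\mathcal T_{\mu,\nu}Q=r+\gamma\mathcal P_{\mu,\nu}Q$, where $\mathcal P_{\mu,\nu}$ now draws the next state and then the next two actions. The greedy step is exact, and the evaluation step consists of $m<\infty$ regressions:

$$Q_{t,0}=Q_{t-1},\qquad Q_{t,n}=\mathcal T_{\mu_t}Q_{t,n-1}+\epsilon_{t,n}\quad(1\le n\le m),\qquad Q_t=Q_{t,m}.$$

### 4.2. Analysis

The extrema defining $\mathcal T_\mu$, $\mathcal T$ and $\mathcal H$ are attained at all triples at once, by optimizing at each next state. The preceding proofs therefore apply unchanged, with $l_k$, $d_0$, $b_0$, $\rho$, $\sigma$ and $c_q$ defined on triples.

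Let $\epsilon_t=Q_t-\mathcal T_{\mu_t}^mQ_{t-1}$. By (3), $|\mathcal T_\mu Q-\mathcal T_\mu Q'|\le\mathcal H|Q-Q'|$, so induction over the regressions gives $|\epsilon_t|\le\sum_{n=0}^{m-1}\mathcal H^n|\epsilon_{t,m-n}|$. Inequality (7) becomes

$$l_k\le2\sum_{i=1}^{k-1}\sum_{n=0}^{m-1}\mathcal R_{i+n}|\epsilon_{k-i,m-n}|+2\mathcal R_k|h|.$$

For $k\ge2$, let $\bar{\mathcal C}_q$ be the average of $c_q(j)$ under the weights $\gamma^j$, over $1\le i<k$, $0\le n<m$ and $j\ge i+n$. These weights sum to $(\gamma-\gamma^k)(1-\gamma^m)/(1-\gamma)^3$. Taking norms as in (10) gives

$$\begin{aligned}
\|l_k\|_{p,\rho}\le{}&\frac{2(\gamma-\gamma^k)(1-\gamma^m)}{(1-\gamma)^3}\,\bar{\mathcal C}_q^{1/p}\sup_{t<k,\,n\le m}\|\epsilon_{t,n}\|_{pq',\sigma}\\
&+\frac{2\gamma^k}{1-\gamma}(\mathcal C_q^{k,k+1,0})^{1/p}\min\big(\|d_0\|_{pq',\sigma},\|b_0\|_{pq',\sigma}\big).
\end{aligned}$$

This is Equation (11) of Perolat et al. (2015).

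## 5. Conclusion and Perspectives

The $L_p$ guarantee for AGPI follows from three facts about one potential: evaluation does not increase it, a greedy step shifts its index, and errors enter it additively. When the minimizer has a single action, the same argument proves the corresponding MDP bound of Scherrer et al. (2012). A natural next question is whether a similar potential shortens the analyses of non-stationary strategies (Lesner & Scherrer, 2013; Pérolat et al., 2016).
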